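# On the Number of Typicality Operators in $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-monotonic description logic $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$ allows any finite number of typicality operators. We ask how many of them a given knowledge base needs. It may be rewritten with auxiliary names, but it must keep its answers to instance queries under all additional ABoxes, which may contain complex concepts. We show that two operators always suffice, by a polynomial rewriting that leaves ABoxes and queries unchanged. One operator does not always suffice, even if ABoxes and queries are relativized to an auxiliary concept. When they may also refer to atypicality, we characterize the knowledge bases that have such a one-operator rewriting, and prove that recognizing them is co-$\mathsf{NExp}$-complete. When a given set of names is hidden from ABoxes and queries, the problem becomes undecidable. So does the question of whether identifying two operators changes any answer.

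## Introduction.

Description logics (DLs) describe a domain by inclusions between concepts and assertions about individuals (Baader et al. 2003). Classical inclusions admit no exceptions, and several non-monotonic extensions have been designed to remedy this. Among them are circumscribed DLs (Bonatti, Lutz, and Wolter 2009) and the logic $\mathcal{ALC}+\mathbf T_{\mathsf{min}}$ (Giordano et al. 2013). The latter orders the domain by typicality, selects the most typical members of a class with an operator $\mathbf T$, and reasons in the models where atypicality is minimal.

With a single order, a subclass that is exceptional in one respect loses the other default properties of its superclass as well. Fernández Gil (2014) addressed this with the logic $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$, which has several operators, each with its own order. In his example
$$\mathsf{Penguin}\sqsubseteq\mathsf{Bird},\quad \mathbf T_1(\mathsf{Bird})\sqsubseteq\mathsf{Fly},\quad \mathbf T_2(\mathsf{Bird})\sqsubseteq\mathsf{Winged},\quad \mathbf T_1(\mathsf{Penguin})\sqsubseteq\neg\mathsf{Fly},$$
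the second operator lets penguins inherit wings. Several orders have since been used to refine rational closure as well (Gliozzi 2016; Giordano and Gliozzi 2018).

This style of modelling spends one operator on each aspect. In the present paper we ask how many operators a knowledge base actually needs. A rewriting may use auxiliary names, but it has to be chosen once, for all future ABoxes and queries. Throughout, ABoxes may contain complex concepts. We obtain three answers.

1. **Two operators always suffice** (Theorem 8). The rewriting is polynomial and preserves the minimal models, including their domains.
2. **One operator does not always suffice** (Theorem 13), even if ABoxes and queries are relativized to an auxiliary concept. If they may also refer to atypicality, one operator suffices exactly when every model with an atypical element $x$ can be extended by one element strictly less atypical than $x$ (Theorem 15). This condition is co-$\mathsf{NExp}$-complete (Theorem 16). The penguin example satisfies it.
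3. **With hidden names, it is undecidable whether one operator suffices** (Theorem 19). No algorithm even separates the knowledge bases whose two operators can simply be identified from those with no one-operator rewriting at all.

The closest earlier results are the translations to and from circumscription in (Giordano et al. 2013; Fernández Gil 2014). The second paper shows that the complexity of reasoning is the same for every number of operators from two upwards. A two-operator rewriting that enlarges the domain and relativizes the query is essentially implicit in its reductions; Theorem 8 needs neither change. To our knowledge, the reducibility of a given knowledge base to one operator has not been studied. Our notion of rewriting is modelled on conservative rewritability in monotonic DLs (Konev et al. 2016) and on modular translations between non-monotonic logics (Janhunen 1999).

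## The logic $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$.

We follow (Fernández Gil 2014). *Classical concepts* are those of $\mathcal{ALC}$. *Extended concepts* are Boolean combinations of classical concepts and expressions $\mathbf T_i(A)$, where $A$ is a concept name and $1\le i\le k$. A *knowledge base with $k$ operators*, $\mathcal K$, consists of:

- a TBox of inclusions $C\sqsubseteq E$ and $\mathbf T_i(A)\sqsubseteq E$, with $C,E$ classical;
- an ABox of assertions $C(a)$ and $r(a,b)$, with $C$ an extended concept;
- finite sets $\mathcal L_1,\dots,\mathcal L_k$ of concept names.

An interpretation $\mathcal I$ is an $\mathcal{ALC}$ interpretation together with well-founded strict partial orders $<_1,\dots,<_k$ on $\Delta^{\mathcal I}$. Well-foundedness is equivalent to the Smoothness Condition of the original definition. The instances of $\mathbf T_i(A)$ are the $<_i$-minimal elements of $A^{\mathcal I}$. There is no unique name assumption.

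If $A\in\mathcal L_i$ or $\mathbf T_i(A)$ occurs in $\mathcal K$, we call $A_i^*$ a *starred name* of $\mathcal K$. It stands for $\neg\Box_i\neg A$, that is,
$$(A_i^*)^{\mathcal I}=\{x\mid y<_i x\text{ for some }y\in A^{\mathcal I}\}.$$
We treat $\mathbf T_i(A)$ as an abbreviation for $A\sqcap\neg A_i^*$. Let $M_1,\dots,M_q$ list the names $A_i^*$ with $A\in\mathcal L_i$. The *atypicality* of an element $x$ is $\mathsf{at}^{\mathcal I}(x)=\{j\mid x\in M_j^{\mathcal I}\}$.

**Definition 1 (Minimal models).** We write $\mathcal J\le\mathcal I$ if the two interpretations have the same domain, agree on individual names, and satisfy $\mathsf{at}^{\mathcal J}(x)\subseteq\mathsf{at}^{\mathcal I}(x)$ for all $x$. If one of these inclusions is strict, we write $\mathcal J<\mathcal I$. A model $\mathcal I$ of $\mathcal K$ is *minimal* if $\mathcal K$ has no model $\mathcal J<\mathcal I$. We write $\mathcal K\models_{\mathsf{min}}C(a)$ if $C(a)$ holds in all minimal models.

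We shall rearrange models by means of types, as is usual for circumscribed DLs (Bonatti, Lutz, and Wolter 2009; Lutz, Manière, and Nolte 2023). Let $\mathsf{cl}$ be a finite set of concepts, closed under subconcepts, that contains the concepts of $\mathcal K$ and both $A$ and $A_i^*$ for each starred name. Unless stated otherwise, it is the least such set.

A *type* is a subset of $\mathsf{cl}$ that respects the Boolean connectives and the TBox inclusions. Each element $x$ of a model has a type $\mathsf{tp}(x)$. We put $\mathsf{at}(t)=\{j\mid M_j\in t\}$ and define two relations on types:

- $t\to_r t'$ if $C\in t'$ implies $\exists r.C\in t$, for all $\exists r.C\in\mathsf{cl}$.
- $t'\prec_i t$ if every starred name $A_i^*$ with $A\in t'$ or $A_i^*\in t'$ belongs to $t$, and some $A_i^*$ belongs to $t\setminus t'$.

Each $\prec_i$ is a strict partial order. A set $\Gamma$ of types is *closed* if every $t\in\Gamma$ has the following *witnesses* in $\Gamma$:

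- for each $\exists r.C\in t$, a type $t'$ with $t\to_r t'$ and $C\in t'$;
- for each $A_i^*\in t$, a type $t'\prec_i t$ with $A\in t'$ and $A_i^*\notin t'$.

An *extension of $\mathcal I$ by $y$* is an interpretation on $\Delta^{\mathcal I}\uplus\{y\}$ that restricts to $\mathcal I$, and in which $y$ is neither a role successor nor a $<_i$-predecessor of an old element. Old elements therefore satisfy the same concepts as before.

**Lemma 2.**

*(a) The types realized in a model of $\mathcal K$ form a closed set.*

*(b) Let $\Gamma$ be closed and $f:\Delta\to\Gamma$ surjective. Interpret the individual names in $\Delta$ so that $C\in f(a)$ and $f(a)\to_r f(b)$ for all assertions $C(a)$ and $r(a,b)$ of $\mathcal K$. Then $\mathcal K$ has a model on $\Delta$, with these individuals, in which each $x$ has type $f(x)$.*

*(c) Let $\mathcal I\models\mathcal K$ have the set of types $\Gamma$, and let $\Gamma\cup\{t\}$ be closed. Then some extension of $\mathcal I$ by an element of type $t$ is a model of $\mathcal K$.*

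*Proof.* (a) Take the types of suitable role successors, and of minimal $A$-elements below the given element.

(b) Read the concept names off $f$. Let $(x,y)\in r$ iff $f(x)\to_r f(y)$, and $y<_i x$ iff $f(y)\prec_i f(x)$. By induction on $C\in\mathsf{cl}$, an element $x$ satisfies $C$ iff $C\in f(x)$. For existential restrictions and starred names, one direction is the definition of $\to_r$ or $\prec_i$, and the other is closedness.

(c) Give $y$ the concept names in $t$. Its $r$-successors are all $z$, possibly including $y$, with $t\to_r\mathsf{tp}(z)$. Its $<_i$-predecessors are all old $z$ with $\mathsf{tp}(z)\prec_i t$. The latter set is downward closed, so $<_i$ stays transitive. The induction of (b) shows that $y$ has type $t$. ∎

The condition on individuals in (b) holds whenever they keep the types they have in some model of $\mathcal K$.

We also use the translation of (Fernández Gil 2014). The classical knowledge base $\mathcal K^*$ is obtained from $\mathcal K$ by treating starred names as ordinary concept names and adding, with fresh roles $r_i$,
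$$A_i^*\equiv\exists r_i.(A\sqcap\neg A_i^*),\qquad \exists r_i.A_i^*\sqsubseteq A_i^*.$$
Its models are compared on $M_1,\dots,M_q$ as in Definition 1.

**Lemma 3** (Fernández Gil 2014). *$\mathcal K$ and $\mathcal K^*$ have the same models, once the orders $<_i$ and the roles $r_i$ are forgotten and the starred names are retained.*

*Proof.* Given a model of $\mathcal K$, let $r_i$ be the converse of $<_i$. Given a model of $\mathcal K^*$, let $y<_i x$ iff $\mathsf{tp}(y)\prec_i\mathsf{tp}(x)$. An element with a predecessor in $A$ is then in $A_i^*$. Conversely, each $x$ in $A_i^*$ has an $r_i$-successor $y$ in $A\sqcap\neg A_i^*$, and the added axioms give $\mathsf{tp}(y)\prec_i\mathsf{tp}(x)$. ∎

## Simulating a knowledge base.

Let $D$ be a concept name. The relativization $C^D$ of a concept $C$ is obtained by recursively replacing $\exists r.E$ with $\exists r.(D\sqcap E^D)$. For an ABox $\mathcal A$, the ABox $\mathcal A^D$ is obtained by relativizing all concepts and adding $D(a)$ for each individual name $a$ of $\mathcal A$. We also allow $D=\top$, which leaves concepts and ABoxes unchanged.

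When $\mathcal K$ is rewritten into $\mathcal K'$, the starred names of $\mathcal K$ are ordinary concept names for $\mathcal K'$. A name of $\mathcal K'$ is *auxiliary* if it is neither a name nor a starred name of $\mathcal K$.

**Definition 4 (Simulation).** A *test* consists of an ABox $\mathcal A$ and an assertion $C(a)$, where $a$ occurs in $\mathcal A$. Both are built with the constructors of $\mathcal{ALC}$ from arbitrary non-auxiliary names, including the starred names of $\mathcal K$. We say that $\mathcal K'$ *simulates* $\mathcal K$ if there is a $D$, either $\top$ or an auxiliary concept name, such that for all tests
$$\mathcal K\cup\mathcal A\models_{\mathsf{min}}C(a)\quad\text{iff}\quad\mathcal K'\cup\mathcal A^D\models_{\mathsf{min}}C^D(a).$$
Let $\mathcal H$ be a finite set of names and starred names of $\mathcal K$. We say that $\mathcal K'$ simulates $\mathcal K$ *outside $\mathcal H$* if the equivalence holds for all tests that avoid $\mathcal H$.

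Tests cover subsumption and concept satisfiability, since for a fresh role $u$ the inclusion $E\sqsubseteq E'$ is entailed iff $(\forall u.(\neg E\sqcup E'))(a)$ is.

Our rewritings use typicality in only one way, which adapts the auxiliary typical individuals of (Giordano et al. 2013). A *token for $<_i$* is a fresh concept name $B$ that is put into $\mathcal L_i$. For a classical concept $R$ without tokens, the *charge* "$R$ owes $B$" consists of the inclusions
$$R\sqsubseteq B,\qquad \mathbf T_i(B)\sqsubseteq\neg R.$$

Consider a knowledge base made of charges and of classical axioms without tokens, where the sets $\mathcal L_i$ contain just the tokens. We identify $\mathsf{at}(x)$ with the set of tokens $B$ such that $x$ has a predecessor in $B$ in the corresponding order. The *debt* $\delta(x)$ is the set of tokens that $x$ owes, and $\delta_i(x)$ is its part for $<_i$. A model is *exact* if $\mathsf{at}=\delta$.

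**Lemma 5.** *In every model, $\delta(x)\subseteq\mathsf{at}(x)$ for all $x$. A model of the classical axioms can be completed to an exact model if, for each $i$, its domain splits into parts that each satisfy one of the following conditions:*

*(i) the sets $\delta_i(x)$ form a chain under inclusion with least member $\emptyset$;*

*(ii) there are at least as many elements with $\delta_i(x)=\emptyset$ as there are tokens for $<_i$ owed in the part.*

*Proof.* An element that owes $B$ is a non-minimal instance of $B$. This gives the first claim.

For the second, we define on each part an order and a labelling $\lambda$ such that $\delta_i(x)=\bigcup_{y<_i x}\lambda(y)$.

- In case (i), let $y<_i x$ iff $\delta_i(y)\subsetneq\delta_i(x)$. Label $y$ with the member of the chain that follows $\delta_i(y)$, if there is one.
- In case (ii), choose distinct elements $y_B$ with $\delta_i(y_B)=\emptyset$, one for each token $B$ owed. Label $y_B$ with $\{B\}$, and let $y_B<_i x$ iff $B\in\delta_i(x)$.

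All other labels are empty. Interpret $B$ as $\{x\mid B\in\lambda(x)\cup\delta_i(x)\}$. By transitivity, $x$ has a predecessor in $B$ iff $B\in\delta_i(x)$. So the charges hold and the model is exact. ∎

In a model of a rewriting we write $\mu(x)=\{j\mid x\in M_j\}$. This is the atypicality of $x$ in the sense of the original knowledge base.

## Two operators always suffice.

The idea is to divide the domain into two *sides*. Elements on side $i$ owe tokens only for $<_i$, and the other side supplies their predecessors. This works directly when both sides are large. On a small domain, we instead let every element keep a table of all atypicalities. Since $\mathcal{ALC}$ cannot bound the size of a domain, we must also make sure that a table shared by too many elements never gives a minimal model.

Let $N=2q+2$. The knowledge base $\mathcal K_2$ contains $\mathcal K^*$ and assigns to every element exactly one *mode*: $\mathsf{free}$, $\mathsf{large}$, $\mathsf{small}_n$ or $\mathsf{loose}_n$, where $2\le n<N$. An element that is not free has a side, 1 or 2. An element in mode $\mathsf{small}_n$ also has a *position* $p\in\{1,\dots,n\}$ and a *table* $Z=(Z_1,\dots,Z_n)$ of subsets of $\{1,\dots,q\}$.

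Classical axioms impose the following requirements on an element $x$, according to its mode.

- $\mathsf{free}$: $\mu(x)=\emptyset$.
- $\mathsf{large}$: each side has at least $q+1$ large elements.
- $\mathsf{small}_n$: $\mu(x)=Z_p$, and the side of $x$ is 2 iff $p=1$. Every position is held by some $\mathsf{small}_n$ element with table $Z$.
- $\mathsf{loose}_n$: there are more than $n$ elements in mode $\mathsf{loose}_n$, and both sides occur among them.

Each of the following tokens has one copy for each order. An element owes the copies for the order of its side.

| Mode | Debt |
|---|---|
| $\mathsf{free}$ | none |
| $\mathsf{large}$ | $g_0$, and $g_j$ for $j\in\mu(x)$ |
| $\mathsf{loose}_n$ | $\ell^n_0,\dots,\ell^n_h$, where $h$ is the size of $\mu(x)$ |
| $\mathsf{small}_n$ | $\ell^n_0,\dots,\ell^n_q$; $s^n_1,\dots,s^n_p$; and $z^n_{p',j}$ for all $p'\le n$, $j\in Z_{p'}$ |

All this can be written with polynomially many symbols. Modes, sides, positions and table entries are stored in fresh concept names. The existence of $h$ instances of a concept is expressed by $h$ existential restrictions along a fresh role, with pairwise disjoint fresh labels. Tables are copied along a fresh role by value restrictions. The size of $\mu(x)$ is computed by fresh names meaning "at least $h$ of $M_1,\dots,M_j$ hold", defined by recursion on $j$.

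Fix the ABox $\mathcal A$ of a test.

**Lemma 6.** *Every minimal model of $\mathcal K_2\cup\mathcal A$ has a minimal model of $\mathcal K^*\cup\mathcal A$ as its reduct.*

*Proof.* Let $\mathcal I\models\mathcal K_2\cup\mathcal A$, and let $\mathcal J\models\mathcal K^*\cup\mathcal A$ lie strictly below its reduct. We expand $\mathcal J$ to a model of $\mathcal K_2\cup\mathcal A$ strictly below $\mathcal I$.

Group the elements by their mode in $\mathcal I$. All sides are kept, and so are the modes of free, large and loose elements. A nonempty $\mathsf{small}_n$ group has at least $n$ elements and contains both sides. There are two cases.

- If it has exactly $n$ elements, they have distinct positions and a common table. Keep the mode and positions, and replace the table by that of $\mu^{\mathcal J}$.
- If it has more than $n$ elements, put them all into mode $\mathsf{loose}_n$.

The classical requirements hold, and no debt has grown. Some $x$ has $\mu^{\mathcal J}(x)\subsetneq\mu^{\mathcal I}(x)$. It is not free, and in each of the other cases its debt has become strictly smaller.

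For both orders, the large group satisfies Lemma 5(ii) and every other group satisfies Lemma 5(i). We obtain an exact model $\mathcal J'$ with
$$\mathsf{at}^{\mathcal J'}(y)=\delta^{\mathcal J'}(y)\subseteq\delta^{\mathcal I}(y)\subseteq\mathsf{at}^{\mathcal I}(y)$$
for all $y$, and with strict inclusion at $x$. Hence $\mathcal J'<\mathcal I$. ∎

**Lemma 7.** *Every minimal model $\mathcal I$ of $\mathcal K^*\cup\mathcal A$ expands to a minimal model $\mathcal I'$ of $\mathcal K_2\cup\mathcal A$.*

*Proof.* If $\mu^{\mathcal I}$ is empty everywhere, make all elements free and both orders empty. Otherwise the domain has size $n\ge2$, by Lemma 3.

In each of the two cases below we choose the modes and complete to an exact model $\mathcal I'$ by Lemma 5. Let $\mathcal J\le\mathcal I'$ be a model of $\mathcal K_2\cup\mathcal A$. Then $\delta^{\mathcal J}(x)\subseteq\delta^{\mathcal I'}(x)$ for all $x$, and it suffices to prove equality. Not all elements of $\mathcal J$ are free, as this would contradict the minimality of $\mathcal I$.

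*Case $n<N$.* Enumerate the domain as $x_1,\dots,x_n$. Give $x_p$ the mode $\mathsf{small}_n$, the position $p$, and the table $Z$ of $\mu^{\mathcal I}$.

The debts allow only the modes $\mathsf{free}$, $\mathsf{small}_n$ and $\mathsf{loose}_n$ in $\mathcal J$, and the domain is too small for the last. So some element is in mode $\mathsf{small}_n$. Then all elements are, with distinct positions and a common table $Z'$. The tokens $s^n_p$ show that no position has increased, so all positions are unchanged. The tokens $z^n_{p,j}$ give $\mu^{\mathcal J}(x_p)=Z'_p\subseteq Z_p$. Minimality of $\mathcal I$ yields $Z'=Z$, so the debts agree.

*Case $n\ge N$, possibly infinite.* Split the domain into two sets with at least $q+1$ elements each. From the $i$-th set, put into $X_i$ all elements with nonempty $\mu^{\mathcal I}$, and just as many others as are needed to reach $q+1$ elements. The elements of $X_i$ are large and on side $i$. All other elements are free.

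In $\mathcal J$, every element is free or large, and the large elements on side $i$ lie in $X_i$. The tokens $g_j$ give $\mu^{\mathcal J}(x)\subseteq\mu^{\mathcal I}(x)$, so $\mu^{\mathcal J}=\mu^{\mathcal I}$ by minimality. Thus side $i$ of $\mathcal J$ contains all elements of $X_i$ with nonempty $\mu^{\mathcal I}$. It also has at least $q+1$ elements, since some element is large. By the choice of $X_i$ it equals $X_i$, so the debts agree. ∎

Lemmas 3, 6 and 7 give our first result.

**Theorem 8.** *From any knowledge base $\mathcal K$ one can compute in polynomial time a knowledge base with two operators that simulates $\mathcal K$ with $D=\top$. Under every test ABox, the two have the same minimal models up to orders and auxiliary names.*

## When one operator suffices.

With one order, every model has an element that is typical in all respects, and a superfluous element can always be turned into a copy of it. A weak form of this feature determines which knowledge bases can be simulated with one operator.

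**Definition 9.** $\mathcal K$ has the *descent property* if, for every model $\mathcal I$ of $\mathcal K$ and every $x$ with $\mathsf{at}^{\mathcal I}(x)\neq\emptyset$, some extension of $\mathcal I$ by an element $y$ is a model of $\mathcal K$ with $\mathsf{at}(y)\subsetneq\mathsf{at}(x)$.

**Example 10.** If the TBox of $\mathcal K$ has a one-element model, then $\mathcal K$ has the descent property: take the disjoint union with that model. This covers the penguin example, whose TBox is satisfied by a single element that belongs to no concept name.

### Sufficiency.

We evaluate $\mathcal K^*$ inside a concept $D$ and place the predecessors outside it. The difficulty, already noted in (Giordano et al. 2013), is that minimization can make $D$ shrink. We therefore hold in place one element for each value of atypicality. The descent property then lets us restore any others.

The knowledge base $\mathcal K_1$ has the following classical axioms:

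- $D\sqcap C^D\sqsubseteq E^D$ for each inclusion $C\sqsubseteq E$ of $\mathcal K^*$, and the relativized ABox of $\mathcal K^*$.
- An assertion $W(w)$ with fresh $W$ and $w$. Each instance of $W$ has a *code* $\sigma\subseteq\{1,\dots,q\}$, stored in fresh names $V_1,\dots,V_q$. For each $j$ it has a successor in $W$, along a fresh role $u_j$, whose code differs from its own exactly at $j$. Hence every code occurs in every model.
- Assertions placing $3q+2$ fresh individuals in $\neg D\sqcap\neg W$ and in pairwise disjoint fresh concepts.

There are $3q+2$ tokens, all for $<_1$. Each of the concepts
$$D\sqcap M_j,\qquad W\sqcap V_j,\qquad W\sqcap\neg V_j,\qquad W\sqcap D,\qquad W\sqcap\neg D$$
owes a token of its own. The $3q+2$ fresh individuals owe nothing, so Lemma 5(ii) applies to every model of the classical axioms.

**Lemma 11.** *If $\mathcal K$ has the descent property, then $\mathcal K_1$ simulates $\mathcal K$.*

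*Proof.* We show that the minimal models of $\mathcal K\cup\mathcal A$ are the restrictions to $D$ of the minimal models of $\mathcal K_1\cup\mathcal A^D$. Models of $\mathcal K$ and $\mathcal K^*$ are identified by Lemma 3.

Let $\mathcal I'\models\mathcal K_1\cup\mathcal A^D$. Its restriction to $D$ is a model of $\mathcal K\cup\mathcal A$. If a strictly smaller model exists, substitute it for the restriction, keep the other classical names, and complete to an exact model. The result lies strictly below $\mathcal I'$. So minimal models restrict to minimal models.

Conversely, let $\mathcal I$ be a minimal model of $\mathcal K\cup\mathcal A$. For each code $\sigma$, let $x_\sigma$ be an element of atypicality $\sigma$ if there is one, and a new element otherwise. Add $3q+2$ further elements for the fresh individuals. Put $D=\Delta^{\mathcal I}$, let $W$ consist of the elements $x_\sigma$ with their codes, and complete to an exact model $\mathcal I'$.

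Let $\mathcal J'\le\mathcal I'$ be a model of $\mathcal K_1\cup\mathcal A^D$. Each code $\sigma$ occurs in $\mathcal J'$. By the charges on $W$, it can occur only at $x_\sigma$, and the membership of $x_\sigma$ in $D$ is unchanged. Therefore $D^{\mathcal J'}$ is a subset of $\Delta^{\mathcal I}$ that contains all those $x_\sigma$ which lie in $\Delta^{\mathcal I}$. Let $\mathcal J$ be the restriction of $\mathcal J'$ to $D$. By the charges on $D\sqcap M_j$, we have $\mathsf{at}^{\mathcal J}(x)\subseteq\mathsf{at}^{\mathcal I}(x)$ on its domain.

Consider a *lost* element $x\in\Delta^{\mathcal I}\setminus\Delta^{\mathcal J}$, and let $\sigma=\mathsf{at}^{\mathcal I}(x)$. The element $x_\sigma$ belongs to $\mathcal J$, and $\mathsf{at}^{\mathcal J}(x_\sigma)\subseteq\sigma$. We extend $\mathcal J$ by $x$ as follows.

- If $\mathsf{at}^{\mathcal J}(x_\sigma)=\emptyset$, give $x$ the type of $x_\sigma$, by Lemma 2(c).
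- Otherwise, apply the descent property to $x_\sigma$ and use $x$ as the new element.

In both cases the new atypicality of $x$ is contained in $\sigma$, strictly unless $\sigma=\emptyset$.

The union of these extensions, over all lost elements, is a model of $\mathcal K\cup\mathcal A$ that is $\le\mathcal I$. Since $\mathcal I$ is minimal, every lost element had empty atypicality, and $\mathsf{at}^{\mathcal J}=\mathsf{at}^{\mathcal I}$ on $\Delta^{\mathcal J}$. So $\mathcal J'$ and $\mathcal I'$ have the same debts, and $\mathcal I'$ is minimal. ∎

### Necessity.

A *counting condition* is a combination, by $\wedge$ and $\vee$, of statements $|C|\ge n$. It is expressed by an assertion about a fresh individual $a$, in which each statement $|C|\ge n$ becomes the conjunction of the concepts
$$\exists u.(C\sqcap Y_h\sqcap\neg Y_1\sqcap\dots\sqcap\neg Y_{h-1}),\qquad 1\le h\le n.$$
The names $u,Y_1,\dots,Y_n$ are fresh for each statement.

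Say that $\chi$ is *possible given* $\varphi$ if $\chi$ holds in some model that is minimal among the models of $\mathcal K$ satisfying $\varphi$. Fresh names vary freely during minimization. So this is the case iff the assertion for $\varphi$, added to $\mathcal K$, does not minimally entail the negated assertion for $\chi$. A simulation must therefore preserve what is possible. On its side, $D(a)$ is asserted and $|C|$ counts the instances of $D\sqcap C^D$.

Let $C_1,\dots,C_p$, with $p\ge3$, be concepts over the names and starred names of $\mathcal K$ that are pairwise disjoint in all $\mathcal{ALC}$ interpretations. Fix $d,e\ge1$ and put
$$\varphi_m:\ |C_1|\ge m\ \wedge\ |C_2|\ge m\ \wedge\bigwedge_{j\ge3}|C_j|\ge e,\qquad\qquad \psi_m:\ |C_1|\ge m+d.$$

**Lemma 12.** *Suppose that a knowledge base with one operator simulates $\mathcal K$ outside $\mathcal H$, and that the $C_j$ avoid $\mathcal H$. Then the following holds for all sufficiently large $m$. If $\varphi_m\wedge|C_1|\ge m+1$ is possible given $\varphi_m\vee\psi_m$, then so is $\psi_m\wedge|C_3|\ge e$.*

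*Proof.* It suffices to prove this for the simulating knowledge base, with $D(a)$ added and the counts relativized. Include the concepts $D\sqcap C_j^D$ in $\mathsf{cl}$. Let $c$ be the number of types plus the number of individual names used, and let $m\ge c+d$.

Take a model $\mathcal I$ that is minimal subject to $\varphi_m\vee\psi_m$ and satisfies $\varphi_m\wedge|C_1|\ge m+1$. Choose a *core* consisting of the named elements and one element of each realized type. It has at most $c$ elements. By Lemma 2(b), elements outside the core may be given any realized types.

Some instance $x$ of $C_1$ lies outside the core. Giving it the type of a $<_1$-minimal element preserves $\varphi_m$ and makes its atypicality empty. By minimality, $\mathsf{at}^{\mathcal I}(x)=\emptyset$.

Now give the type of $x$ to $d$ instances of $C_2$ outside the core. The resulting model satisfies $\psi_m\wedge|C_3|\ge e$ and is $\le\mathcal I$. Hence it is minimal too. ∎

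This already separates one operator from two, using only tests without starred names.

**Theorem 13.** *Let $\mathcal L_1=\mathcal L_2=\{A\}$, and let $\mathcal K$ consist of*
$$\top\sqsubseteq A,\qquad\mathbf T_1(A)\sqsubseteq P,\qquad\mathbf T_2(A)\sqsubseteq Q,\qquad P\sqcap Q\sqsubseteq\bot.$$
*No knowledge base with one operator simulates $\mathcal K$, even outside $\{A_1^*,A_2^*\}$.*

*Proof.* In every model, $P$ and $Q$ are nonempty, $A_1^*$ contains $\neg P$, and $A_2^*$ contains $\neg Q$. For any disjoint nonempty $P$ and $Q$, both containments can be made equalities: put $P$ below its complement in $<_1$, and $Q$ below its complement in $<_2$. Call these the *standard* orders.

Take $C_1=P\sqcap\neg Q$, $C_2=Q\sqcap\neg P$ and $C_3=\neg P\sqcap\neg Q$, with $d=3$ and $e=1$. Let $\mathcal I$ have $m+1$, $m$ and $1$ instances of these concepts, respectively, and the standard orders.

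In any model $\mathcal J\le\mathcal I$, the instances of $P$ and of $Q$ stay in these concepts, so $\psi_m$ fails. If $\varphi_m$ holds, the remaining element stays in $C_3$. Hence $\mathcal I$ is minimal subject to $\varphi_m\vee\psi_m$.

On the other hand, a model of $\psi_m\wedge|C_3|\ge1$ is strictly improved by moving an instance of $C_3$ into $P$ and taking the standard orders. This preserves $\psi_m$. So the conclusion of Lemma 12 fails for every $m\ge1$. ∎

**Lemma 14.** *If a knowledge base with one operator simulates $\mathcal K$, then $\mathcal K$ has the descent property.*

*Proof.* Suppose that the property fails for a model $\mathcal I$ and an element $x$ of type $t$. Let $\Gamma_0$ be the set of types of $\mathcal I$.

Extend $\mathcal I$ by a copy of $x$, with the same concept names and role successors, placed above all old elements in every order. The copy satisfies the same classical concepts as $x$ and belongs to no $\mathbf T_i(A)$. So the extension is a model of $\mathcal K$. Let $b$ be the type of the copy and let $\Gamma=\Gamma_0\cup\{b\}$. We claim:

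$(\dagger)$ No type $t'$ with $\mathsf{at}(t')\subsetneq\mathsf{at}(t)$ makes $\Gamma\cup\{t'\}$ closed.

Indeed, $b$ is never a witness for a starred name, because $A\in b$ implies $A_i^*\in b$. As a witness for an existential restriction it can be replaced by $t$, because only classical concepts occur under role restrictions in $\mathcal K$. Thus $\Gamma_0\cup\{t'\}$ would be closed, and Lemma 2(c) would contradict the choice of $x$.

The set $\mathsf{at}(t)$ is nonempty. Choose an order $<_i$ that contributes to it, and let $s$ be the type of a $<_i$-minimal element of $\mathcal I$. Then $\mathsf{at}(t)\not\subseteq\mathsf{at}(s)$. By $(\dagger)$, also $\mathsf{at}(s)\not\subseteq\mathsf{at}(t)$. Since $\mathsf{at}(b)$ contains both sets, we have $\mathsf{at}(t)\subsetneq\mathsf{at}(b)$, and $t,s,b$ are distinct.

Let $C_1,\dots,C_p$ describe the types in $\Gamma$, beginning with $t,s,b$. Each is the conjunction of the members of its type and the negations of the other members of $\mathsf{cl}$. Let $e$ exceed the number of individual names of $\mathcal K$ by two, and let $d=pe$. By Lemma 2(b), $\mathcal K$ has a model $\mathcal I_m$ with $m+1$ elements of type $t$, $m$ elements of type $s$, and $e$ elements of every other type in $\Gamma$.

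We show that $\mathcal I_m$ is minimal subject to $\varphi_m\vee\psi_m$. Suppose that a model $\mathcal J<\mathcal I_m$ satisfies this condition. No element of type $s$ in $\mathcal I_m$ can have type $t$ in $\mathcal J$. So $\mathcal J$ has at most $m+1+(p-2)e<m+d$ elements of type $t$, and it must satisfy $\varphi_m$.

The domain has exactly one element more than $\varphi_m$ demands. Hence the multiset of types of $\mathcal J$ arises from that of $\mathcal I_m$ by replacing one occurrence of $t$ with some $t'$. Counting the instances of each $M_j$ in the two models gives $\mathsf{at}(t')\subsetneq\mathsf{at}(t)$. But $\Gamma\cup\{t'\}$ is closed by Lemma 2(a), contrary to $(\dagger)$.

By Lemma 12, for large $m$ some model that is minimal subject to $\varphi_m\vee\psi_m$ satisfies $\psi_m$ and has at least $e$ elements of type $b$. Give the type $t$ to one of these that is not named in $\mathcal K$. The type $b$ is still realized, so Lemma 2(b) yields a strictly smaller model satisfying $\psi_m$. This is a contradiction. ∎

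Lemmas 11 and 14 give the characterization.

**Theorem 15.** *A knowledge base can be simulated with one operator, in the sense of Definition 4 with no hidden names, iff it has the descent property. In that case a simulation can be computed in polynomial time.*

## Deciding whether one operator suffices.

A *domino system* $\Theta$ is a finite set of tiles with horizontal and vertical compatibility relations. We use two known facts.

- It is $\mathsf{NExp}$-hard to decide, given $\Theta$ and a word of $n$ tiles, whether $\Theta$ tiles the $2^n\times2^n$ torus with this word at the start of the first row (Börger, Grädel, and Gurevich 1997, Section 6.1).
- The systems that do not tile $\mathbb N\times\mathbb N$ are recursively inseparable from those that tile some finite square torus (Gurevich and Koryakov 1972).

### Without hidden names.

**Theorem 16.** *Deciding whether a knowledge base can be simulated with one operator, with no hidden names, is co-$\mathsf{NExp}$-complete. Hardness holds already for inputs with two operators.*

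*Proof.* By Theorem 15, we have to show that failure of the descent property is $\mathsf{NExp}$-complete.

*Upper bound.* Guess a set $\Gamma$ of types, a type in $\Gamma$ for each individual name, and a type $t\in\Gamma$ with $\mathsf{at}(t)\ne\emptyset$. Check that $\Gamma$ is closed and that the ABox condition of Lemma 2(b) holds. Then check that no type $t'$ with $\mathsf{at}(t')\subsetneq\mathsf{at}(t)$ makes $\Gamma\cup\{t'\}$ closed. This takes exponential time and is correct by Lemma 2.

*Lower bound.* Take an instance of the torus problem with $n\ge1$. A *placement* is a position, written with $2n$ bits, together with a tile. A pair of placements is *bad* if it puts different tiles on one position, puts incompatible tiles on adjacent positions, or contradicts the initial word. Badness is expressed by a Boolean formula of polynomial size.

Classical axioms of polynomial size state the following.

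- The concept $\mathsf{Cell}$ has an instance, and each cell stores a placement.
- For each position bit, a cell has a successor cell whose position differs in exactly that bit. Hence all positions occur.
- An instance of $\mathsf{Err}$ is not a cell. It stores a bad pair, and for each of the two placements it has a successor cell that stores it.

Set $\mathcal L_1=\mathcal L_2=\{A\}$ and add
$$\top\sqsubseteq A,\qquad\mathbf T_1(A)\sqsubseteq F\sqcup\mathsf{Err},\qquad\mathbf T_2(A)\sqsubseteq\neg F\sqcup\mathsf{Err}.$$

If there is no tiling, the cells of every model contain a bad pair. The model can then be extended by an instance of $\mathsf{Err}$ without predecessors. So the descent property holds.

If there is a tiling, take its placements as the domain, and let $F$ be a nonempty proper subset. Put $F$ below its complement in $<_1$ and above it in $<_2$. Each element of this model has an atypicality set of size one. A new element with empty atypicality would be in $\mathsf{Err}$, and would need a bad pair among the old cells. So the descent property fails. ∎

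### With hidden names.

We combine two known devices. A predicate is held fixed by minimizing both it and its complement (de Kleer and Konolige 1989). A varying predicate can expose a square of a grid that fails to close, as in the undecidability proofs of (Bonatti, Lutz, and Wolter 2009). In our construction, the first device is switched off whenever the second finds a defect.

Given $\Theta$, use one concept name for each tile, and roles $h$ and $v$. Let $\mathsf{Ok}$ be an $\mathcal{ALC}$ concept stating that an element has exactly one tile, has an $h$-successor and a $v$-successor, and that all such successors are cells with compatible tiles. Put
$$\mathsf{Def}=\mathsf{Cell}\sqcap\bigl(\neg\mathsf{Ok}\sqcup(\exists h.\exists v.X\sqcap\exists v.\exists h.\neg X)\bigr).$$

The knowledge base $\mathcal K_\Theta$ consists of the assertion $\mathsf{Cell}(o)$ and four charges:

- $G$ owes $B_1$;
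- $\mathsf{Cell}$ owes $B_2$;
- $F\sqcap\neg\exists w.\mathsf{Def}$ owes $B_3$;
- $\neg F\sqcap\neg\exists w.\mathsf{Def}$ owes $B_4$.

Here $B_1,B_2,B_3$ are tokens for $<_1$, and $B_4$ is a token for $<_2$. The set $\mathcal H$ contains $X$, the role $w$, the tokens and the starred names. *Identifying the operators* means replacing $\mathbf T_2$ by $\mathbf T_1$ and using the single set $\mathcal L_1\cup\mathcal L_2$.

**Lemma 17.** *If $\Theta$ does not tile $\mathbb N\times\mathbb N$, then identifying the operators of $\mathcal K_\Theta$ gives a simulation of $\mathcal K_\Theta$ outside $\mathcal H$, with $D=\top$.*

*Proof.* We first show that in every interpretation with a cell, $X$ can be chosen so that $\mathsf{Def}$ is nonempty. Suppose not. Then all cells satisfy $\mathsf{Ok}$. Taking singletons for $X$ shows that every $hv$-successor of a cell equals each of its $vh$-successors. Choose an infinite $h$-path and an infinite $v$-path from one cell, and complete the squares inductively. This gives a tiling of $\mathbb N\times\mathbb N$, a contradiction.

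Let $\mathcal K_0$ consist of $\mathsf{Cell}(o)$ and the first two charges. Let $\mathcal K$ be $\mathcal K_\Theta$, with or without its operators identified, and let $\mathcal A$ avoid $\mathcal H$.

A model $\mathcal I$ of $\mathcal K\cup\mathcal A$ gives a model $\mathcal I^-$ of $\mathcal K_0\cup\mathcal A$ by disregarding $B_3$, $B_4$ and $<_2$. Conversely, a model $\mathcal J$ of $\mathcal K_0\cup\mathcal A$ gives a model $\mathcal J^+$ of $\mathcal K\cup\mathcal A$ with the same atypicalities. To obtain it, choose $X$ so that $\mathsf{Def}$ is nonempty, make $w$ the full relation, and leave $B_3$, $B_4$ and $<_2$ empty.

Neither operation changes a name outside $\mathcal H$. Both preserve minimality, since $\mathcal J<\mathcal I^-$ implies $\mathcal J^+<\mathcal I$, and $\mathcal I<\mathcal J^+$ implies $\mathcal I^-<\mathcal J$. So both versions of $\mathcal K$ answer all tests outside $\mathcal H$ as $\mathcal K_0$ does. ∎

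**Lemma 18.** *If $\Theta$ tiles a torus $\mathbb Z_n\times\mathbb Z_n$, then no knowledge base with one operator simulates $\mathcal K_\Theta$ outside $\mathcal H$.*

*Proof.* Suppose that $\mathcal K'$ does. For each point $z$ of the torus, take a fresh concept name $Y_z$ and an individual name $o_z$, which is fresh except that $o_{(0,0)}=o$. Let the ABox $\mathcal G$ assert of each $o_z$ the concept
$$\mathsf{Cell}\sqcap\mathsf{Ok}\sqcap Y_z\sqcap\forall h.Y_{z+(1,0)}\sqcap\forall v.Y_{z+(0,1)},$$
and also $\neg Y_{z'}$ for all $z'\ne z$. If the $o_z$ are the only cells of a model of $\mathcal G$, their $h$- and $v$-edges are exactly those of the torus. In that case $\mathsf{Def}$ is empty for every choice of $X$.

The knowledge base $\mathcal K'\cup\mathcal G^D$ simulates $\mathcal K_\Theta\cup\mathcal G$ outside $\mathcal H$. We apply Lemma 12 to $\mathcal K_\Theta\cup\mathcal G$ with
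$$C_1=F\sqcap\neg G,\qquad C_2=\neg F\sqcap\neg G,\qquad C_3=G,\qquad d=3,\qquad e=1.$$

For large $m$, take $m+1$ elements in $C_1$, $m$ elements in $C_2$, and one element in $F\sqcap G$. Let $n^2$ of the elements in $C_1$ form the tiled torus and be the only cells. By Lemma 5(ii), this can be completed to an exact model $\mathcal I$.

Let $\mathcal J\le\mathcal I$ be a model satisfying $\varphi_m\vee\psi_m$. The token $B_2$ prevents new cells, so $\mathsf{Def}^{\mathcal J}=\emptyset$. The tokens $B_3$ and $B_4$ then force $F^{\mathcal J}=F^{\mathcal I}$. This set has $m+2$ elements, so $\psi_m$ fails and $\varphi_m$ holds. In particular $G^{\mathcal J}$ is nonempty, and the token $B_1$ forces $G^{\mathcal J}=G^{\mathcal I}$. All debts agree, so $\mathcal I$ is minimal subject to $\varphi_m\vee\psi_m$.

However, any model of $\psi_m\wedge|G|\ge1$ is strictly improved by making $G$ and $B_1$ empty, and this preserves $\psi_m$. This contradicts Lemma 12. ∎

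The pair $(\mathcal K_\Theta,\mathcal H)$ is computable from $\Theta$. Lemmas 17 and 18, with the result of Gurevich and Koryakov, give the following.

**Theorem 19.** *Consider pairs $(\mathcal K,\mathcal H)$ where $\mathcal K$ has two operators. The following sets are recursively inseparable:*

- *the pairs for which identifying the operators changes the answer to no test outside $\mathcal H$;*
- *the pairs for which no knowledge base with one operator simulates $\mathcal K$ outside $\mathcal H$.*

*In particular, both sets are undecidable. This holds already when $\mathcal H$ contains all starred names.*

## Conclusions

Once auxiliary names are allowed, the expressive power of $\mathcal{ALC}+\mathbf T^+_{\mathsf{min}}$, measured by simulations, grows from one operator to two and then stops growing. Independent inheritance of default properties does not by itself make the second operator indispensable. Every knowledge base whose TBox has a one-element model, including the penguin example, has a relativized simulation with one operator. A second operator is needed for full simulation exactly when the descent property fails, as it does when two aspects of typicality apply to everything and exclude each other.

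Two restrictions remain. First, the necessity of the descent property is proved with tests that mention starred names, also under role restrictions. Theorems 13 and 19 use only classical tests, but the latter hides some ordinary names. We do not know whether the problem is decidable when only the starred names are hidden. Second, our negative results use complex concepts in ABoxes. It would be interesting to determine how many operators are needed when additional ABoxes contain only atomic assertions.
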